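\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gh}{\mathsf{h}}
\newcommand{\gs}{\mathsf{g}}
\newcommand{\gd}{\mathsf{d}}
\newcommand{\gr}{\mathsf{r}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[The Lower Tail of the Maximum Magnitude]{The Lower Tail of the Maximum Magnitude for Polynomials with Uniform Random Roots on the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine, on the logarithmic scale, the probability that a polynomial with i.i.d. uniform roots $z_k$ on the unit circle is unusually small on the whole circle. Let $H_N$ be the log maximum magnitude of $P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k}$ and let $s_N^2=\sum_{k=1}^N n_k^2$. For arbitrary deterministic multiplicities we prove that $\log\PP(H_N\le t)\sim-\kappa s_N^2/t^2$ whenever $\max_{k\le N}n_k=o(t)$ and $t=o(s_N)$. Here $\kappa=2\pi^2\alpha^3/27$ and $-\alpha$ is the first zero of the Airy function. If $n_N=o(s_N/\sqrt{\log\log s_N})$, we deduce that $\liminf H_N\sqrt{\log\log s_N}/s_N=\sqrt{\kappa}$ almost surely. For simple roots we cover the entire lower tail. There is a convex function $J$ such that $\log\PP(H_N\le t)\sim-NJ(t)$ whenever $\log2<t=o(\sqrt N)$, and we find the asymptotics of $J$ at both ends of its domain.
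\end{abstract}

\maketitle

\section{Introduction}

The maximum magnitude of a polynomial with roots on the unit circle measures how evenly the roots are spread. For a monic polynomial it is at least $2$, the value taken at the roots of unity, and by a theorem of Erd\H{o}s and Tur\'an \cite{ET} it controls the discrepancy of the roots. It also bounds the minimum singular value of the associated Vandermonde matrix (see \cite{JOTP}). In that application one needs to know that the maximum is rarely small.

The model is the following. Let $\{n_k\}$ be positive integers, let $\{z_k\}$ be i.i.d. uniform points of the unit circle, and put
$$
P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k},\qquad H_N=\log\max_{|z|=1}|P_N(z)|,\qquad s_N^2=\sum_{k=1}^Nn_k^2 .
$$
Tucci and Whiting \cite{TW} studied this model under a Lindeberg condition. They described the weak limit $I^*$ of $2H_N/s_N$ in terms of the Brownian bridge, and they noted that it is strictly positive and independent of the multiplicities. Thus $\PP(H_N\le t)\to0$ when $t=o(s_N)$, but no rate follows.

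In this work we find the rate. Let $-\alpha=-2.3381\ldots$ be the first zero of the Airy function and let
$$
\kappa:=\frac{2\pi^2\alpha^3}{27}\approx 9.34 .
$$
Our first result (Theorem \ref{thm_moderate}) is that
\begin{equation}\label{eq_main1}
\log\PP(H_N\le t)\sim-\kappa\,\frac{s_N^2}{t^2}\qquad\text{if }\ \max_{k\le N}n_k=o(t)\ \text{ and }\ t=o(s_N).
\end{equation}
So the multiplicities enter only through $s_N$ for as long as $t$ is large compared with each of them. Under Kolmogorov's condition $n_N=o(s_N/\sqrt{\log\log s_N})$ this leads to the exact lower envelope (Theorem \ref{thm_lil})
\begin{equation}\label{eq_main2}
\liminf_{N\to\infty}\frac{\sqrt{\log\log s_N}}{s_N}\,H_N=\sqrt\kappa\qquad\text{almost surely.}
\end{equation}
For simple roots, that is $n_k=1$, we continue down to the smallest possible value of $H_N$, where the behavior is no longer Gaussian. We show (Theorem \ref{thm_large}) that there is a convex function $J:(\log2,\infty)\to(0,\infty)$ such that
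\begin{equation}\label{eq_main3}
\log\PP(H_N\le t)\sim-NJ(t)\qquad\text{if }\ \log2<t=o(\sqrt N).
\end{equation}
It satisfies $J(t)\sim\kappa/t^2$ as $t\to\infty$ and $J(\log2+\epsilon)=\log(\pi/\epsilon)+o(1)$ as $\epsilon\to0$. We do not obtain a closed formula for $J$ in between.

The prototypes for (\ref{eq_main1}) and (\ref{eq_main2}) are the theorems of Chung \cite{Chung} and Mogul'skii \cite{Mog74,Mog79} on random walks and empirical distribution functions. For polynomials with random signs as coefficients, the lower envelope of the maximum on $[-1,1]$ is studied in \cite{LetS}. The constant $\kappa$ comes from the classical law of the Brownian excursion area \cite{Darling,Janson}. The difficulty here is that $\log|P_N|$ has no Markov property along the circle, since every root affects every value. Strong approximation \cite{KMT} does not remove this difficulty. Even for simple roots, the bound $e^{-ct}$ that it gives for a coupling error of size $t$ is negligible in (\ref{eq_main1}) only when $t$ is much larger than $N^{1/3}$.

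We prove (\ref{eq_main1}) by cutting the circle into arcs and showing that the effect of an arc on the others can be suppressed at negligible cost. This is in the spirit of the screening method for log gases (see \cite{LS}), although our argument is different and rests on convexity. For (\ref{eq_main3}) we use the logarithms of the critical values as coordinates in place of the roots. These coordinates are orthogonal, a phenomenon known from the theory of Frobenius manifolds \cite{DZ}, and so the probability has an exact expression in terms of a comb domain (see \cite{EY} for these domains). Polynomials can then be glued together by concatenating their combs.

\section{Random Polynomials and the Brownian Bridge}

\subsection{Weak Convergence}

The letters $c$ and $C$ denote positive constants which may change from line to line. Let $Q=[-\frac12,\frac12]$ and write $z_k=e^{2\pi iU_k}$ with $U_k$ uniform on $Q$. Then $H_N=\max_y\sum_kn_k\ell(y-U_k)$, where
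$$
\ell(y):=\log|2\sin\pi y|=-\sum_{j\ge1}\frac{\cos2\pi jy}{j}.
$$
The function $\ell$ is at most $\log2$, and it has mean $0$ and mean square $\pi^2/12$.

Consider a finite family of weights $a_k>0$, with $a=\max a_k$ and $v=\sum a_k^2$. For $f\in L^2(Q)$ let $X(f)=\sum_ka_k\big(f(U_k)-\int_Qf\big)$. Writing $u$ for the variable in $Q$, we define
$$
h(y)=X\big(\ell(y-u)\big),\qquad g(y)=X\big(\log|y-u|\big),
$$
$$
d=X(u),\qquad r(z)=X\Big(\frac{\log(1-zu)+zu}{z^2}\Big)\quad(|z|\le2).
$$
Thus $h$ and $g$ are the potentials of the weighted points on the circle and on the line, and $d$ is their dipole moment. We have
\begin{equation}\label{eq_far}
g(y)=-\frac dy+\frac{r(1/y)}{y^2},\qquad|y|\ge\tfrac12 .
\end{equation}
Let $\gh,\gs,\gd,\gr$ be the Gaussian objects obtained when $X(f)$ is replaced by the integral of $f$ against a Brownian bridge on $Q$. We take continuous versions. They also satisfy (\ref{eq_far}).

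\begin{lemma}\label{lem_clt}
We always have $\E\max h\le C\sqrt v$. There are continuous processes $\bar h\ge h$ on $Q$ and $\bar g\ge g$ on $[-1,1]$ with the following properties. Along any sequence of families with $a\to0$ and $v\to1$,
$$
\bar h\Rightarrow\gh\ \text{ in }C(Q),\qquad h\Rightarrow\gh\ \text{ in }L^1(Q),
$$
and $(\bar g,d,r)\Rightarrow(\gs,\gd,\gr)$ in $C[-1,1]\times\R\times C[-1,1]$.
\end{lemma}

\begin{proof}
We may assume that $a\le1$ and $v\le2$. Let $\ell_k=\max(\ell,2\log a_k)$ and $\bar h(y)=\sum a_k\ell_k(y-U_k)$. Then $\bar h\ge h$, and for every $y$,
\begin{equation}\label{eq_trunc}
\E\big(\bar h(y)-h(y)\big)\le C\sum a_k^3\le Ca .
\end{equation}
For $\tau>0$ let $Z_k=\ell_k(y+\tau-U_k)-\ell_k(y-U_k)$. Truncation is a contraction, so $\E Z_k^2\le C\tau$. In addition, $|Z_k|\le\log(1+2\pi\tau/a_k^2)\le\sqrt{2\pi\tau}/a_k$. The fourth central moment of $\bar h(y+\tau)-\bar h(y)$ is therefore at most
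$$
C\Big(\sum a_k^2\E Z_k^2\Big)^2+C\sum a_k^4\E Z_k^4\le C\tau^2 .
$$
Kolmogorov's criterion gives tightness of $\bar h$ and the bound $\E\max\bar h\le C$. The first claim follows by scaling.

Define $\bar g$ by truncating $\log|y-U_k|$ in the same way, leaving the centering unchanged. The same estimates apply to it. The process $r$ is tight on $[-1,1]$ because $\E|r(z)-r(z')|^2\le C|z-z'|^2$ there. Finally, Lindeberg's theorem applies to $X(f)$ for every $f\in L^2(Q)$. Together with (\ref{eq_trunc}) and its analogue for $\bar g$, this identifies the limits and gives the convergence in $L^1$.
\end{proof}

Since $\max h\le\max\bar h$ and the essential supremum is lower semicontinuous on $L^1$, we get $H_N/s_N\Rightarrow\max\gh$ whenever $\max_{k\le N}n_k=o(s_N)$. The covariance of $\gh$ is $\sum_j\cos(2\pi j(y-y'))/(2j^2)$. Hence $\gh$ has the law of $\pi(B-\int B)$, where $B$ is a standard Brownian bridge. The maximum of $B-\int B$ has the law of the Brownian excursion area, whose Laplace transform is
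$$
\sqrt{2\pi}\,\theta\sum_{j\ge1}\exp\big(-2^{-1/3}\alpha_j\theta^{2/3}\big),
$$
where the $-\alpha_j$ are the zeros of the Airy function (see \cite{Darling,Janson}). Put $\beta=2^{-1/3}\alpha$, so that $\kappa=4\pi^2\beta^3/27$. De Bruijn's Tauberian theorem gives the known tail
\begin{equation}\label{eq_airy}
\lim_{x\downarrow0}x^2\log\PP(\max\gh\le x)=-\kappa .
\end{equation}

\subsection{Two Gaussian Estimates}

We need two variants of (\ref{eq_airy}). The first allows for an unknown affine function, which will represent the effect of distant roots. For an interval $I$ and $f\in L^1(I)$ define
$$
A_I(f):=\inf\Big\{\int_I(\psi-f)\ :\ \psi\text{ affine},\ \psi\ge f\text{ a.e. on }I\Big\}\in[0,\infty].
$$
Adding an affine function to $f$ does not change $A_I(f)$. An $L^1$ bounded sequence of affine functions has a convergent subsequence. Hence $A_I$ is lower semicontinuous on $L^1(I)$, and the infimum is attained when it is finite.

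\begin{lemma}\label{lem_affine}
Let $A=A_{[0,1]}(B)$. Then $\limsup_{\theta\to\infty}\theta^{-2/3}\log\E e^{-\theta A}\le-\beta$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,\frac12)$, put $L=1-\delta$, and let $\theta\ge1$. For $s\in[0,\delta]$ let $B_s^{p,q}$ be the path on $[0,L]$ which differs from $-B(s+\cdot)$ by an affine function and has end values $p$ and $q$. It is a Brownian bridge from $p$ to $q$.

Suppose that $A\le\delta/2$, and let $Y=\psi-B\ge0$ for an optimal $\psi$. The set of $s\in[0,\delta]$ with $Y(s)+Y(s+L)\le1$ has measure at least $\delta/2$. Take such an $s$, and let $p$ and $q$ exceed $Y(s)$ and $Y(s+L)$ by positive amounts smaller than $1/\theta$. Then $B_s^{p,q}$ is positive and its integral is at most $A+1/\theta$. Therefore
$$
e^{-\theta A}\le e^{-\theta\delta/2}+\frac{2e\theta^2}{\delta}\int_0^\delta\!\int_0^2\!\int_0^2\one\{B_s^{p,q}>0\}\,e^{-\theta\int B_s^{p,q}}\,dp\,dq\,ds .
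$$
By the Feynman--Kac formula, the expectation of the integrand is at most $Ck(p,q)$. Here $k$ is the kernel at time $L$ of the semigroup generated by $\frac12\partial_p^2-\theta p$ on $(0,\infty)$, with Dirichlet boundary condition. The ground state is $\operatorname{Ai}((2\theta)^{1/3}p-\alpha)$, so the norm of this operator on $L^2$ is $\exp(-L\beta\theta^{2/3})$. We obtain
$$
\E e^{-\theta A}\le e^{-\theta\delta/2}+C\theta^2e^{-(1-\delta)\beta\theta^{2/3}},
$$
and $\delta$ is arbitrary.
\end{proof}

The second variant shows that an arc can be made almost invisible from the outside without changing the constant in (\ref{eq_airy}). For $0<x<1$ put $\eta=x^{3/2}$. We call a triple $(g,d,r)$ \emph{good at level $x$} if
\begin{equation}\label{eq_good}
\begin{gathered}
g<x+C_0\eta\ \text{ on }Q,\qquad g(y)<C_0\eta\ \text{ for }\tfrac12\le|y|\le1,\\
|r|<C_0\eta\ \text{ on }[-1,1],\qquad\eta<|d|<2\eta .
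\end{gathered}
\end{equation}

\begin{lemma}\label{lem_screen}
For a sufficiently large absolute constant $C_0$, the probability $q(x)$ that $(\gs,\gd,\gr)$ is good at level $x$ satisfies $\liminf_{x\downarrow0}x^2\log q(x)\ge-\kappa$.
\end{lemma}

\begin{proof}
We first reduce the control of $\gr$ to finitely many values. This process is smooth on $(-2,2)$, and for $i=1,2$ the standard deviation of $\gr^{(i)}(z)$ is at most $C(2-|z|)^{1/2-i}$. Let $M=\lceil x^{-3/2}\rceil$, and let $\hat\gr$ be the piecewise linear interpolant of $\gr$ at the nodes $\pm2(1-(j/M)^4)$, $0\le j\le M$. On an interval $I$ between consecutive nodes we bound $|\gr-\hat\gr|$ by $|I|\int_I|\gr''|$, except on the two extreme intervals, where we use $2\int_I|\gr'|$. By Minkowski's inequality each bound has $L^p$ norm at most $C\sqrt p\,M^{-2}$ for all $p\ge1$. Thus
\begin{equation}\label{eq_interp}
\PP\Big(\max_{[-2,2]}|\gr-\hat\gr|>\eta\Big)\le CMe^{-c\eta^2M^4}\le CMe^{-cx^{-3}} .
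\end{equation}

Let $Y=(Y_1,\ldots,Y_n)$, with $n\le2M+2$ and $Y_1=\sqrt{12}\,\gd$, be an orthonormal basis of the span of $\gd$ and the values of $\gr$ at the nodes. Write $\gh=\gh^\circ+\sum Y_if_i$, where $\gh^\circ$ is independent of $Y$ and the $f_i$ are deterministic. Note that $\sum f_i^2\le\pi^2/12<1$. Let $E=\{\max\gh\le x\}$ and
$$
\phi(w)=\PP\Big(\max\big(\gh^\circ+\sum w_if_i\big)\le x\Big),\qquad w\in\R^n .
$$
The function $\phi$ is log-concave, because Gaussian measures are log-concave and the constraint is convex.

By rotation invariance $\E(\gh(y)\one_E)$ does not depend on $y$. Its integral is zero, so it vanishes. The translates of $\ell$ span the mean zero subspace of $L^2(Q)$, and hence $\E(Y\mid E)=0$. Given $E$, the law of $Y$ has density $\phi/\PP(E)$ with respect to the standard Gaussian law. Jensen's inequality and the positivity of relative entropy now give
$$
\log\phi(0)\ge\E\big(\log\phi(Y)\mid E\big)\ge\log\PP(E).
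$$
(This use of the centroid is familiar in convex geometry, see \cite{Fradelizi}.) In other words, $\PP(\max\gh^\circ\le x)\ge\PP(E)$.

The event that $\eta<\gd<2\eta$ and $|Y_i|\le\eta/\sqrt n$ for $i\ge2$ is independent of $\gh^\circ$. Its probability is at least $(c\eta/\sqrt n)^n=e^{-o(x^{-2})}$, and on it $|Y|\le7\eta$. Using (\ref{eq_airy}) and (\ref{eq_interp}) we conclude that, with probability at least $e^{-(\kappa+o(1))/x^2}$,
$$
\max\gh\le x+7\eta,\qquad\eta<\gd<2\eta,\qquad\max_{[-2,2]}|\gr|\le C\eta .
$$
On this event (\ref{eq_far}) gives $|\gs(y)|\le C\eta$ for $|y|\ge\frac12$. Euler's product for the sine and (\ref{eq_far}) also give, for $y\in Q$,
$$
\gh(y)-\gs(y)=\sum_{j\ge1}\big(\gs(y+j)+\gs(y-j)\big)=O(\eta).
$$
So the triple is good.
\end{proof}

\section{Moderate Deviations of $H_N$}

We rescale the circle so that an arc of unit length carries unit variance. Let $m\ge2$ be a power of two, let $a_k=n_k\sqrt m/s_N$, and let $\zeta_k=mU_k$, viewed as a uniform point of $\R/m\Z$. Then $\sum a_k^2=m$ and
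$$
\frac{\sqrt m}{s_N}H_N=\max S,\qquad S(y):=\sum_ka_k\,\ell\Big(\frac{y-\zeta_k}{m}\Big).
$$
The arcs $Q_j=j+Q$, $1\le j\le m$, are called blocks. The \emph{allocation} records which block contains each $\zeta_k$. Given the allocation, the points are independent and uniform in their blocks. We put
$$
\mu_j=\sum_{\zeta_k\in Q_j}a_k,\qquad v_j=\sum_{\zeta_k\in Q_j}a_k^2,\qquad\mu=\frac1m\sum_ka_k .
$$
In the next two Lemmas $x$ is fixed, and limits are taken along an arbitrary sequence of such systems with $m\to\infty$ and $a=\max a_k\to0$. No relation between $m$ and $a$ is assumed.

\subsection{Upper Bound}

We use McDiarmid's inequality \cite{McD}. If a function $Z$ of independent variables changes by at most $b_k$ when the $k$th variable is changed, then $\PP(Z>\E Z+w)\le\exp(-2w^2/\sum b_k^2)$.

\begin{lemma}\label{lem_upper}
For every $\epsilon>0$ there is $x_0(\epsilon)>0$ such that, for $0<x\le x_0$,
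$$
\limsup\frac{x^2}{m}\log\PP(\max S\le x)\le-\kappa+\epsilon .
$$
\end{lemma}

\begin{proof}
Fix a small $\delta>0$, and let $I_j$ be the interval of length $L=1-\delta$ centered at $j$. Let $h_j(y)=\sum_{\zeta_k\in Q_j}a_k\ell(y-\zeta_k)$. On $I_j$ we have $S(y)-h_j(y)=\sum_ka_kK_j(y,\zeta_k)$, where
$$
K_j(y,\zeta)=\ell\big((y-\zeta)/m\big)-\one_{Q_j}(\zeta)\,\ell(y-\zeta).
$$
The logarithmic singularities cancel. Thus $K_j$ is smooth in $y\in I_j$, and
$$
|\partial_y^2K_j(y,\zeta)|\le\frac{C_\delta}{1+\operatorname{dist}(y,\zeta)^2}.
$$
Both $K_j$ and $\partial_y^2K_j$ have mean zero in $\zeta$. It follows that $\E|(S-h_j)''(y)|^2\le C_\delta$. The variable $Z=\sum_j\int_{I_j}|(S-h_j)''|$ therefore has mean at most $C_\delta m$. Moving $\zeta_k$ changes it by at most $C_\delta a_k$, so for small $x$,
\begin{equation}\label{eq_Z}
\PP(Z>mx^{-2})\le\exp(-c_\delta mx^{-4}).
\end{equation}
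Similarly, $V=\sum_j|v_j-1|$ has mean at most $am$, and moving $\zeta_k$ changes it by at most $2a_k^2$. For $a\le1$ this gives
\begin{equation}\label{eq_V}
\PP(V>2\sqrt a\,m)\le e^{-m/(2a)} .
\end{equation}
For small $x$, both probabilities are negligible compared with $e^{-\kappa m/x^2}$.

Divide $I_j$ into $p=\lceil x^{-7/4}\rceil$ equal intervals $I$, and let $A_j=\sum_IA_I(h_j)$. Suppose that $S\le x$ everywhere. The smooth function $f=x-S+h_j$ then dominates $h_j$. On each $I$ there is an affine $\psi$ with $f\le\psi\le f+|I|\int_I|f''|$, and so
$$
A_I(h_j)\le\int_I(x-S)+p^{-2}\int_I|f''| .
$$
The nonnegative function $x-S$ has integral $mx$ over the circle. Hence, if also $Z\le mx^{-2}$,
\begin{equation}\label{eq_area}
\sum_jA_j\le m(x+x^{3/2}).
\end{equation}

Now condition on an allocation with $V\le2\sqrt a\,m$. The $A_j$ are independent and nonnegative, and all but $2a^{1/4}m$ of the blocks satisfy $|v_j-1|\le a^{1/4}$. Let $\theta=2\kappa x^{-3}$. By Lemma \ref{lem_clt} and lower semicontinuity, uniformly over these blocks and allocations,
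$$
\limsup\E\big(e^{-\theta A_j}\mid\text{allocation}\big)\le\Big(\E\exp\big(-\pi\theta(L/p)^{3/2}A\big)\Big)^p .
$$
Here we used that $\gh/\pi$ is a Brownian motion up to an affine function, so that the variables $A_I(\gh)$ are independent copies of $\pi|I|^{3/2}A$.

As $x\to0$ we have $\theta p^{-3/2}\to\infty$. By Lemma \ref{lem_affine}, for small $x$ the right side is at most
$$
\exp\big(-(1-\delta)L\beta(\pi\theta)^{2/3}\big)=\exp\big(-3(1-\delta)^2\kappa x^{-2}\big).
$$
Markov's inequality applied to (\ref{eq_area}) shows that the upper limit in the statement is at most $2\kappa(1+\sqrt x)-3(1-\delta)^2\kappa$. It remains to take $\delta$ and then $x$ small.
\end{proof}

\subsection{Lower Bound}

\begin{lemma}\label{lem_lower}
For every $\epsilon>0$ there is $x_0(\epsilon)>0$ such that, for $0<x\le x_0$,
$$
\liminf\frac{x^2}{m}\log\PP(\max S\le x)\ge-\kappa-\epsilon .
$$
\end{lemma}

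\begin{proof}
As before let $\eta=x^{3/2}$. We first balance the allocation, which we generate by repeated halving. The points in an arc of $n$ blocks, $n=m,m/2,\ldots,2$, choose one of its halves according to independent fair signs $e_k$. We require that
$$
\Big|\sum e_ka_k\Big|\le\tfrac13\eta\sqrt n,\qquad\Big|\sum e_ka_k^2\Big|\le\sqrt{an},
$$
where the sums run over the points of the arc. In passing to either half, the averages of $\mu_j$ and of $v_j$ then change by at most $\eta/(3\sqrt n)$ and $\sqrt{a/n}$ respectively. Note that $\sum_{i\ge1}2^{-i/2}<3$.

If $a$ is small and the earlier requirements hold, the sum of $a_k^2$ over the current arc lies in $[n/2,2n]$. By the Berry--Esseen and Chebyshev inequalities, the new requirement holds with conditional probability at least $c\eta-Ca$. There are $m-1$ halvings. So for small $a$, with probability at least $(c\eta)^m$,
\begin{equation}\label{eq_alloc}
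|\mu_j-\mu|\le\eta\quad\text{and}\quad|v_j-1|\le3\sqrt a\qquad\text{for all }j .
\end{equation}

Let $D_j=\sum_{i\le j}(\mu_i-\mu)$, so that $D_0=D_m=0$. We claim that at the cost of a factor $2^{-m}$ we may also require
\begin{equation}\label{eq_partial}
|D_j|\le\eta\qquad\text{for all }j .
\end{equation}
Indeed, the law of the allocation and the event (\ref{eq_alloc}) are invariant under permutations of the blocks. List the $m_+$ blocks with $\mu_j\ge\mu$ in any order, and do the same for the $m_-$ others. Merge the lists, drawing from the first when the current sum is at most zero and from the second otherwise. When one list is exhausted, append the rest of the other. This produces $m_+!\,m_-!\ge2^{-m}m!$ distinct orders satisfying (\ref{eq_partial}), which proves the claim.

Condition on an allocation satisfying (\ref{eq_alloc}) and (\ref{eq_partial}). Let $(g_j,d_j,r_j)$ be the triple formed from the points of $Q_j$, translated to $Q$. These triples are independent. The conditions (\ref{eq_good}) are open, and they persist when $g$ is decreased. By Lemma \ref{lem_clt}, each triple is therefore good with probability at least $q(x)/2$ once $a$ is small.

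Reflecting a block about its center preserves goodness and changes the sign of $d_j$. So we may prescribe this sign, as a function of the previous blocks, at the cost of a factor $1/2$. Put $b_j=D_j-d_j$. For a good block, $|b_j|\le3\eta$ and the sign of $b_j$ is opposite to that of $d_j$. Hence we can arrange that
\begin{equation}\label{eq_dipoles}
|b_1+\cdots+b_j|\le3\eta,\qquad1\le j\le m .
\end{equation}
Altogether, the probability that (\ref{eq_alloc})--(\ref{eq_dipoles}) hold and all blocks are good is at least $(c\eta\,q(x))^m$.

We now bound $S$ on this event. Extend all the sequences $m$-periodically and define
$$
\omega(y)=\int_Q\log|y-u|\,du-\int_{1+Q}\log|y-u|\,du,\qquad G_j=g_j+D_j\omega .
$$
The function $\omega$ is bounded, and $\omega(y)=1/y+O(y^{-2})$ for $|y|\ge1$. Since $\ell$ has mean zero, $S$ is the potential of the measure $\sum a_k\delta_{\zeta_k}-\mu\,du$. This measure is the sum over $j$ of the measures
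$$
\sum_{\zeta_k\in Q_j}a_k\delta_{\zeta_k}-\mu_j\one_{Q_j}du+D_j(\one_{Q_j}-\one_{Q_{j+1}})\,du,
$$
each of which has total mass zero. Euler's product thus gives
$$
S(y)=\lim_{R\to\infty}\sum_{|j|\le R}G_j(y-j).
$$
By (\ref{eq_good}), the terms with $|y-j|<1$ contribute at most $x+C\eta$. By (\ref{eq_far}), each of the other terms equals $b_j/(y-j)+O(\eta|y-j|^{-2})$.

Let $\bar b$ be the average of the $b_j$, so that $|\bar b|\le3\eta/m$. By (\ref{eq_dipoles}), the sum of $b_j-\bar b$ over any interval of integers is $O(\eta)$. Summation by parts shows that these numbers contribute $O(\eta)$. The constant $\bar b$ also contributes $O(\eta)$, by cancellation between the two sides of $y$. We have proved that
$$
\liminf\frac1m\log\PP\big(\max S\le x+Cx^{3/2}\big)\ge\log\big(cx^{3/2}q(x)\big)
$$
with absolute constants. The result follows from Lemma \ref{lem_screen}.
\end{proof}

\begin{theorem}\label{thm_moderate}
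For every $\epsilon>0$ there is $K$ with the following property. For all $N$, all multiplicities $n_1,\ldots,n_N$ and all $t$ with $K\max_kn_k\le t\le s_N/K$,
$$
\exp\Big(-(\kappa+\epsilon)\frac{s_N^2}{t^2}\Big)\le\PP(H_N\le t)\le\exp\Big(-(\kappa-\epsilon)\frac{s_N^2}{t^2}\Big).
$$
\end{theorem}

\begin{proof}
It suffices to show that $t^2s_N^{-2}\log\PP(H_N\le t)\to-\kappa$ along any sequence of systems with $\max_kn_k/t\to0$ and $t/s_N\to0$. Let $x_0$ be admissible in both Lemmas for a given $\epsilon\in(0,1)$. Choose the power of two $m$ so that $t\sqrt m/s_N\in[x_0/4,x_0/2]$. Then $m\to\infty$ and $a\le x_0\max_kn_k/t\to0$.

Every subsequence has a further subsequence along which $t\sqrt m/s_N$ converges to some $x$. Along it, the event $\{H_N\le t\}$ eventually lies between the two events $\{\max S\le(1\pm\epsilon)x\}$. Apply Lemmas \ref{lem_upper} and \ref{lem_lower} and let $\epsilon\to0$.
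\end{proof}

\subsection{Almost Sure Behavior}

\begin{theorem}\label{thm_lil}
If $n_N=o(s_N/\sqrt{\log\log s_N})$, then almost surely
$$
\liminf_{N\to\infty}\frac{\sqrt{\log\log s_N}}{s_N}\,H_N=\sqrt\kappa .
$$
\end{theorem}

\begin{proof}
Let $\tau_N=s_N/\sqrt{\log\log s_N}$. This sequence eventually increases to infinity, so $\max_{k\le N}n_k=o(\tau_N)$. For $M\le N$ let $H_{M,N}=\max_y\sum_{M<k\le N}n_k\ell(y-U_k)$. Then $H_N\le H_M+H_{M,N}$.

We need an upper tail bound. Put $Z=H_{M,N}$ and $\sigma^2=s_N^2-s_M^2$. Let $Z_k'$ be obtained by replacing $U_k$ with an independent copy $U_k'$. If the maximum defining $Z$ is attained at $y^*$, then $Z-Z_k'\le n_k(\log2-\ell(y^*-U_k'))$. Hence
$$
\sum_k\E\big((Z-Z_k')_+^2\mid U_1,\ldots,U_N\big)\le2\sigma^2 .
$$
By the exponential Efron--Stein inequality \cite[Theorem 2]{BLM}, such an almost sure bound implies that $\E e^{\theta(Z-\E Z)}\le e^{2\sigma^2\theta^2}$ for all $\theta>0$. Lemma \ref{lem_clt} gives $\E Z\le C\sigma$. Also, $H_{L,N}$ is a submartingale as $L$ decreases, being a supremum of martingales. Doob's inequality yields
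\begin{equation}\label{eq_maximal}
\PP\Big(\max_{M\le L\le N}H_{L,N}>(C+w)\sigma\Big)\le e^{-w^2/8},\qquad w>0 .
\end{equation}

Fix $\epsilon\in(0,1)$ and let $R_j=\exp(j/\log^3j)$ for large $j$. Group the indices $N$ according to the condition $R_{j-1}<s_N^2\le R_j$. Ignore the empty groups, and let $N_j$ be the last index of the $j$th group. Within this group $\log\log s_N\sim\log j$ and $\tau_N\sim\sqrt{R_j/\log j}$. By Theorem \ref{thm_moderate},
$$
\PP\big(H_{N_j}\le(1-\epsilon)\sqrt\kappa\,\tau_{N_j}\big)=j^{-(1-\epsilon)^{-2}+o(1)},
$$
which is summable. Next apply (\ref{eq_maximal}) with $w=4\sqrt{\log j}$ and $\sigma^2\le R_j-R_{j-1}\le CR_j/\log^3j$. By the Borel--Cantelli lemma, almost surely $H_{N,N_j}=O(\sqrt{R_j}/\log j)=o(\tau_N)$ uniformly in the group. Since $H_N\ge H_{N_j}-H_{N,N_j}$, the lower limit is at least $\sqrt\kappa$.

For the opposite inequality, let $N_j$ now be the last index with $s_{N_j}\le j^j$. Then $s_{N_j}\sim j^j$. The variables $H_{N_{j-1},N_j}$ are independent, and Theorem \ref{thm_moderate} gives
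$$
\PP\big(H_{N_{j-1},N_j}\le(1+\epsilon)\sqrt\kappa\,\tau_{N_j}\big)=j^{-(1+\epsilon)^{-2}+o(1)} .
$$
Almost surely infinitely many of these events occur. By (\ref{eq_maximal}), almost surely $H_{N_{j-1}}=O(s_{N_{j-1}}\sqrt{\log j})=o(\tau_{N_j})$. This finishes the proof.
\end{proof}

As an application, let ${\bf V}$ be the $N\times N$ Vandermonde matrix with entries $N^{-1/2}z_k^{j-1}$, and take $n_k=1$. By \cite[Lemma 4]{JOTP} its minimum singular value is at most $2Ne^{-H_N}$. Almost surely it is therefore at most $\exp\big(-(\sqrt\kappa-o(1))\sqrt{N/\log\log N}\big)$.

\section{Large Deviations of $H_N$ for Simple Roots}

From now on $n_k=1$, and we write $p_N(t)=\PP(H_N\le t)$.

\subsection{Critical Values as Coordinates}

Let $\Theta_N$ be the set of $\theta\in\R^N$ with $\theta_1<\cdots<\theta_N<\theta_1+\pi N$, and put $\theta_{k+N}=\theta_k+\pi N$. Define
$$
T(z)=\prod_{k=1}^N2\sin\frac{z-\theta_k}{N},\qquad\Phi=\frac1N\sum_{k=1}^N\theta_k .
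$$
For real $z$ we have $|T(z)|=|P_N(e^{2iz/N})|$, where $P_N$ has the roots $e^{2i\theta_k/N}$. The function $\log|T|$ is strictly concave on $(\theta_j,\theta_{j+1})$. Let $\xi_j$ be its maximum point there, and set
$$
\lambda_j=\Phi+\log|T(\xi_j)|,\qquad\sigma_j=\big|(\log|T|)''(\xi_j)\big|^{-1/2}.
$$
The log maximum magnitude is $H=\max_j\lambda_j-\Phi$. Adding a constant to all the $\theta_k$ adds the same constant to $\Phi$ and to all the $\lambda_j$.

\begin{lemma}\label{lem_coord}
The map $\theta\mapsto\lambda$ is a diffeomorphism of $\Theta_N$ onto $\R^N$. As functions of $\lambda$,
\begin{equation}\label{eq_Phi}
\frac{\partial\Phi}{\partial\lambda_j}=\frac{\sigma_j^2}{N},\qquad\sum_{j=1}^N\sigma_j^2=N .
\end{equation}
Moreover, for every bounded interval $I$ of positive length,
\begin{equation}\label{eq_density}
p_N(t)=\frac{\gamma_N}{|I|}\int_{\R^N}\one\{\max\lambda\in I,\ H(\lambda)\le t\}\prod_{j=1}^N\sigma_j(\lambda)\,d\lambda,\qquad\gamma_N=\frac{(N-1)!}{(\pi N)^{N-1}} .
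\end{equation}
\end{lemma}

\begin{proof}
Let $C_{jk}=\cot((\xi_j-\theta_k)/N)$. Since $\xi_j$ is a critical point, $\sum_kC_{jk}=0$ and $\partial\lambda_j/\partial\theta_k=(1-C_{jk})/N$. Therefore
$$
\nabla\lambda_j\cdot\nabla\lambda_l=\frac1{N^2}\sum_k(1+C_{jk}C_{lk}).
$$
For $j=l$ this equals $\sigma_j^{-2}$. For $j\ne l$ it vanishes, because
$$
1+C_{jk}C_{lk}=\cot\big((\xi_j-\xi_l)/N\big)(C_{lk}-C_{jk}).
$$
Thus the map is a local diffeomorphism, $d\theta=\prod\sigma_j\,d\lambda$, and $\partial\theta/\partial\lambda_j=\sigma_j^2\nabla\lambda_j$. Averaging the coordinates of the last identity gives the first formula in (\ref{eq_Phi}). The second follows on adding a constant to $\lambda$.

If $\lambda$ stays bounded then so does $\Phi$, since $0\le H\le N\log2$. The numbers $|T(\xi_j)|$, and hence the gaps $\theta_{j+1}-\theta_j$, then stay away from zero. So the map is proper. A proper local diffeomorphism from a connected open set to $\R^N$ is a covering map, and hence a diffeomorphism.

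Finally, the gaps of the random roots, listed from $z_1$, are uniform on a simplex of volume $1/\gamma_N$. When the gaps are fixed, the condition $\max\lambda\in I$ restricts $\theta_1$ to an interval of length $|I|$. This proves (\ref{eq_density}).
\end{proof}

Constant vectors $\lambda$ correspond to equally spaced roots, so $\Phi(0)=-\log2$. By (\ref{eq_Phi}), $\Phi$ is increasing in each variable. In particular,
\begin{equation}\label{eq_osc}
\log2\le H(\lambda)\le\log2+\max\lambda-\min\lambda .
\end{equation}

\subsection{Comb Domains}

Extend $\lambda$ periodically, let $w_j=\lambda_j-i\pi j$, and define
$$
\Omega_\lambda=\C\setminus\bigcup_{j\in\Z}\{w_j-s:s\ge0\}.
$$
In the upper half plane let $F=\Phi+\log T$, with an imaginary constant added so that $\Im F=-\pi j$ on $(\theta_j,\theta_{j+1})$. Since $\Im F'<0$, the function $F$ is univalent. It folds $(\theta_j,\theta_{j+1})$ onto the $j$th slit, and it maps the upper half plane onto $\Omega_\lambda$. This is the classical comb representation (see \cite{EY}).

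Let $u_\lambda=\Im F^{-1}$, extended by zero on the slits. This function is continuous and periodic, and it is positive and harmonic in $\Omega_\lambda$. It tends to zero as $\Re w\to-\infty$. Expanding $F$ at infinity and at $\xi_j$ gives
\begin{equation}\label{eq_u}
\begin{aligned}
u_\lambda(w)&=\Re w-\Phi+o(1)&&(\Re w\to\infty),\\
u_\lambda(w_j+s)&\sim\sigma_j\sqrt{2s}&&(s\downarrow0).
\end{aligned}
\end{equation}
Thus $u_\lambda-(\Re w)_+$ is bounded. We use repeatedly the maximum principle for subharmonic functions that are bounded above, in which the point at infinity may be ignored. It has the following consequences.
\begin{enumerate}
\item[(a)] If $\lambda\le\lambda'$, possibly with different periods, then $u_\lambda\ge u_{\lambda'}$. In particular $u_\lambda$ is determined by the comb, so a cyclic shift of $\lambda$ preserves $H$ and permutes the $\sigma_j$.
\item[(b)] We have $u_\lambda(w)\ge\Re w-\max\lambda$, and the mean of $u_\lambda$ on the line $\Re w=\max\lambda$ is $H(\lambda)$.
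\end{enumerate}
For $\lambda=0$ we may use the map $F_0(z)=\log\sin z$. Here $\sigma_j=1$, and $u_0(s)=\operatorname{arcosh}(e^s)$ is comparable to $\sqrt s+s$ for $s\ge0$.

\begin{lemma}\label{lem_tip}
If $\lambda_j\ge\max\lambda-1$, then $u_\lambda(w_j+s)\ge c\,u_0(s)$ for all $s\ge0$, and so $\sigma_j\ge c$, where $c$ is an absolute constant. Moreover, $\sigma_j\to1$ as $\max\lambda-\min\lambda\to0$, uniformly in $j$ and in the period.
\end{lemma}

\begin{proof}
The disc of radius $2$ about $w_j$ meets only the $j$th slit. By (b), $u_\lambda\ge\frac12$ on a fixed arc of its boundary centered at $w_j+2$. Comparison with harmonic measure in the slit disc gives $u_\lambda(w_j+s)\ge c\sqrt s$ for $s\le2$. For $s\ge2$, (b) gives $u_\lambda(w_j+s)\ge s/2$. This proves the first claim.

Separation of variables in the slit disc gives
$$
\sigma_j=\frac1{2\pi}\int_{-\pi}^{\pi}u_\lambda(w_j+2e^{i\varphi})\cos(\varphi/2)\,d\varphi .
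$$
By (a) we have $u_0(w-\max\lambda)\le u_\lambda(w)\le u_0(w-\min\lambda)$. The second claim follows from the continuity of $u_0$.
\end{proof}

\begin{lemma}\label{lem_distort}
Let $\lambda$ have period $n$, with $\max\lambda=0$ and $H(\lambda)\le t$. Then, for $y=\Im z>0$,
\begin{equation}\label{eq_harnack}
0\le y-\Re F(z)\le t(1+n/y).
\end{equation}
Furthermore, $u_\lambda\le C_t\sqrt n$ on the imaginary axis, and the oscillation of $\Im F(z)+\Re z$ over the upper half plane is at most $C_t\sqrt n$.
\end{lemma}

\begin{proof}
We have $y-\Re F(z)=H-\log|P_n(e^{2iz/n})|$. As a function of $e^{2iz/n}$ this is nonnegative and harmonic in the unit disc, with value $H$ at the origin. Harnack's inequality bounds it by $t\coth(y/n)$, which gives (\ref{eq_harnack}). Taking $\Re F(z)=0$ gives the bound on $u_\lambda$.

The function $\Im F(z)+\Re z$ is bounded and harmonic, with boundary values $z-\pi j$ on $(\theta_j,\theta_{j+1})$. By the Erd\H{o}s--Tur\'an theorem \cite{ET,Sound}, the number of roots in any arc differs from $n$ times its normalized length by at most $C\sqrt{nH}$. This bounds the oscillation on the boundary, and hence in the half plane.
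\end{proof}

\subsection{Gluing}

Fix $t^*>\log2$. In this subsection constants may depend on $t^*$. Let $n$ be large and let $b=\lceil n^{3/4}\rceil$. A \emph{piece} is a vector $\nu\in\R^n$ with
$$
\nu_1=\max\nu\in[-1/n,0],\qquad H(\nu)\le t^* .
$$
A \emph{buffer} is a vector with between $b$ and $2b$ entries, all lying in $[-2/n,-1/n]$.

\begin{lemma}\label{lem_glue}
Let $\lambda\in\R^N$ be the concatenation of pieces $\nu^1,\ldots,\nu^m$, each followed by a buffer. If $n\ge n_0(t^*)$, then
\begin{equation}\label{eq_glueH}
H(\lambda)\le\frac1m\sum_{i=1}^mH(\nu^i)+Cn^{-1/4}
\end{equation}
and
\begin{equation}\label{eq_gluesigma}
\prod_{j=1}^N\sigma_j(\lambda)\ge e^{-Cmb}\prod_{i=1}^m\prod_{j=1}^n\sigma_j(\nu^i).
\end{equation}
\end{lemma}

\begin{proof}
We begin with (\ref{eq_glueH}). By (\ref{eq_Phi}), changing each entry of $\lambda$ by at most $2/n$ changes $H$ by at most $4/n$. So we may assume that every piece has maximum $0$ and that every buffer entry is $0$.

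Let $K$ be the maximum of $u_\lambda$ on the imaginary axis. The maximum principle in the left and right half planes gives $u_\lambda\le K+(\Re w)_+$. Hence $0\le u_\lambda-u_0\le K$. The harmonic function $(u_\lambda-u_0)\circ F_0$ vanishes on $(\pi j,\pi j+\pi)$ whenever $\lambda_j=0$, and $0\le\Im F_0(z)+\Re z\le\pi$. Suppose that $w$ is at vertical distance at least $\rho\ge2\pi$ from every slit with $\lambda_j\ne0$. Poisson's formula then gives
\begin{equation}\label{eq_buffer}
u_\lambda(w)\le(1+CK/\rho)\,u_0(w).
\end{equation}

Fix a piece, and let $\nu$ be its $n$-periodic extension, positioned to agree with $\lambda$ on the piece. Consider the horizontal strip between the middle lines of the two adjacent buffers. On these lines (\ref{eq_buffer}) and (a) give
\begin{equation}\label{eq_compare}
u_\lambda\le(1+CK/b)\,u_\nu .
\end{equation}
Inside the strip $\lambda\ge\nu$, so $u_\nu$ is harmonic in the part of $\Omega_\lambda$ which lies in the strip. By the maximum principle (\ref{eq_compare}) holds throughout the strip.

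These strips and their periodic translates cover the plane. Lemma \ref{lem_distort} therefore gives $K\le(1+CK/b)C\sqrt n$, and so $K\le C\sqrt n$ for large $n$. Now integrate $u_\lambda$ along the imaginary axis. By (\ref{eq_compare}) and (b), the segment of length $\pi n$ belonging to the $i$th piece contributes at most $(1+Cn^{-1/4})\pi nH(\nu^i)$. By (\ref{eq_buffer}) and the bound $u_\lambda\le K$, each buffer contributes at most $C(b+K\log b)\le Cb$. Dividing by $\pi N\ge\pi mn$ and using (b) we obtain (\ref{eq_glueH}).

For (\ref{eq_gluesigma}) we return to the original $\lambda$. By Lemma \ref{lem_tip}, the buffer entries contribute a factor of at least $e^{-Cmb}$. Fix a piece $\nu$. After a translation we may assume that it occupies the indices $1,\ldots,n$ and that $\nu_1=0$. Then $\max\lambda\le1/n$ and $-2/n\le\lambda_{n+1}\le0$. The combs of $\lambda$ and $\nu$ agree inside the strip
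$$
\Sigma=\{-\pi(n+1)<\Im w<-\pi\}.
$$

Consider a point of $\partial\Sigma$ with real part $s$. If $s\le0$, then $u_\nu=0$ there. If $s>0$, comparison with $nu_0((w+i\pi)/n)$ gives $u_\nu\le nu_0(s/n)\le nu_0(s)$, while Lemma \ref{lem_tip} gives $u_\lambda\ge c\,u_0(s)$. Thus $u_\lambda\ge(c/n)u_\nu$ on $\partial\Sigma$, and hence in $\Sigma$. By (\ref{eq_u}),
\begin{equation}\label{eq_crude}
\sigma_j(\lambda)\ge(c/n)\,\sigma_j(\nu),\qquad1\le j\le n .
\end{equation}

We improve this when $k=\min(j-1,n+1-j)$ is at least $C_1\sqrt n$, for a large constant $C_1$. Let $F$ and $\xi_j$ belong to $\nu$. By Lemma \ref{lem_distort}, $F$ maps the upper half disc of radius $k$ about $\xi_j$ into $\Sigma$. So $u_\lambda\circ F$ is harmonic in this half disc and vanishes on its diameter. By (b) and (\ref{eq_harnack}), it is at least $y-Cn/y$ there.

Since $u_\nu\circ F=y$, the normal derivative of $u_\lambda\circ F$ at $\xi_j$ equals $\sigma_j(\lambda)/\sigma_j(\nu)$. Computing it as a Fourier coefficient we find that
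$$
\frac{\sigma_j(\lambda)}{\sigma_j(\nu)}=\frac{2}{\pi k}\int_0^\pi u_\lambda\big(F(\xi_j+ke^{i\varphi})\big)\sin\varphi\,d\varphi\ge1-\frac{Cn}{k^2}\ge\frac12 .
$$
The product of these ratios is at least $e^{-C\sqrt n}$. For the remaining $O(\sqrt n)$ indices we use (\ref{eq_crude}). The loss for each piece is thus at most a factor $e^{C\sqrt n\log n}\le e^{Cb}$.
\end{proof}

\subsection{The Rate Function}

We need one more Lemma, which concerns levels close to the minimum.

\begin{lemma}\label{lem_edge}
If $N\to\infty$ and $\epsilon\downarrow0$, in any manner, then
$$
\frac1{N-1}\log p_N(\log2+\epsilon)=\log\frac{\epsilon}{\pi}+o(1).
$$
\end{lemma}

\begin{proof}
Write $\lambda_j=-q_j$, with $q_N=0$ and all $q_j\ge0$. By (\ref{eq_density}) and cyclic symmetry,
$$
p_N(\log2+\epsilon)=N\gamma_N\int_{[0,\infty)^{N-1}}\one\{H\le\log2+\epsilon\}\prod_j\sigma_j\,dq .
$$
Here $N\gamma_N=(\pi e+o(1))^{-(N-1)}$. Let $\delta=\sqrt\epsilon$. If all $q_j\le\delta$, then $\sigma_j=1+o(1)$ by Lemma \ref{lem_tip}. Integrating (\ref{eq_Phi}) along the segment from $0$ to $\lambda$ gives
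\begin{equation}\label{eq_linear}
H-\log2=\frac{1+o(1)}{N}\sum_jq_j .
\end{equation}

For the lower bound, split the $N-1$ variables into groups of sizes $n_i\le1/\delta$, with $\min n_i\to\infty$. Require the sum over the $i$th group to be at most $(1-o(1))\epsilon n_i$. Then all $q_j\le\delta$, and (\ref{eq_linear}) gives $H\le\log2+\epsilon$ for a suitable choice of the $o(1)$ term. By Stirling's formula this region has volume $((e+o(1))\epsilon)^{N-1}$, as required.

For the upper bound, suppose that $H\le\log2+\epsilon$. Monotonicity of $\Phi$ and (\ref{eq_linear}) give
\begin{equation}\label{eq_shallow}
\sum_j\min(q_j,\delta)\le(1+o(1))\epsilon N .
\end{equation}
So the set $D=\{j:q_j>\delta\}$ has cardinality $k\le2\delta N$.

Let $\Delta_j=(\theta_{j+1}-\theta_j)/\pi$. The definition of $\sigma_j$ shows that $\sigma_j\le\pi\Delta_j$. The function $H-\log|T|$ has mean $H\le1$, and it is at least $q_j$ on the $j$th gap. Therefore
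\begin{equation}\label{eq_gaps}
\sum_j\Delta_j(1+q_j)\le2N .
\end{equation}
Dirichlet's integral gives $\E\prod\Delta_j^{-1/2}=(\pi/N)^{N/2}\Gamma(N)/\Gamma(N/2)\le C^N$. The event $\prod\Delta_j<\epsilon^{4N}$ thus has probability at most $(C\epsilon^2)^N$, and we may discard it. Outside this event, the inequality of arithmetic and geometric means applied to (\ref{eq_gaps}) and (\ref{eq_Phi}) gives
$$
\sum_j\log(1+q_j)\le N\log(2\epsilon^{-4}),\qquad
\prod_{j\in D}\sigma_j(1+q_j)\le\Big(\frac{2\pi N}{k}\Big)^k,\qquad
\prod_{j\notin D}\sigma_j\le e^k .
$$
We use $\log(1+q_j)$ as the variable of integration for $j\in D$, and (\ref{eq_shallow}) for the other indices. A given set $D$ then contributes to the integral at most
$$
\frac{((1+o(1))\epsilon N)^{N-1-k}}{(N-1-k)!}\,\Big(\frac{2\pi eN}{k}\Big)^k\,\frac{(N\log(2\epsilon^{-4}))^k}{k!},
$$
where the last two factors are $1$ if $k=0$. The first factor is at most $((e+o(1))\epsilon)^{N-1}\epsilon^{-k}$. Since $k\le2\delta N$, the product of $\epsilon^{-k}$, the other two factors and $\binom Nk$ is at most $\exp(CN\delta\log(1/\delta))=e^{o(N)}$. Summing over $k$ completes the proof.
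\end{proof}

\begin{theorem}\label{thm_large}
Let $n_k=1$ for all $k$. For every $t>\log2$ the limit
$$
J(t)=-\lim_{N\to\infty}\frac1N\log\PP(H_N\le t)
$$
exists. The function $J$ is finite, positive, convex and strictly decreasing, and
$$
\lim_{t\to\infty}t^2J(t)=\kappa,\qquad J(\log2+\epsilon)=\log\frac\pi\epsilon+o(1)\quad(\epsilon\downarrow0).
$$
Moreover, $\log\PP(H_N\le t_N)\sim-NJ(t_N)$ for every sequence with $\log2<t_N=o(\sqrt N)$.
\end{theorem}

\begin{proof}
Let $\underline\Lambda(t)$ and $\overline\Lambda(t)$ be the lower and upper limits of $N^{-1}\log p_N(t)$. Both are nondecreasing and nonpositive. Stirling's formula gives $(\pi e)^{-N}\le\gamma_N\le CN(\pi e)^{-N}$. Restrict the integral (\ref{eq_density}) to a cube $[-\epsilon,0]^N$ with $\epsilon\le1$. By (\ref{eq_osc}) and Lemma \ref{lem_tip}, we see that $\underline\Lambda$ is finite on $(\log2,\infty)$.

Let $t_1,\ldots,t_m\in(\log2,t^*]$ have average $\bar t$, and let $m(n+b)\le N\le m(n+2b)$. Fix buffer lengths with sum $N-mn$. By (\ref{eq_density}) and cyclic symmetry, the integral of $\prod\sigma_j(\nu)$ over the pieces with $H(\nu)\le t_i$ equals $p_n(t_i)/(n^2\gamma_n)$. The buffers range over a set of volume at least $n^{-2mb}$. Apply (\ref{eq_density}) with $I=[-1,0]$, restricted to concatenations. Lemma \ref{lem_glue} gives
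\begin{equation}\label{eq_super}
p_N\big(\bar t+Cn^{-1/4}\big)\ge e^{-Cmb\log n}\prod_{i=1}^mp_n(t_i).
\end{equation}

For fixed $n$, every large $N$ is admissible for some $m\le N/n$. Let $t,t'>\log2$, $\rho\in[0,1]$ and $\epsilon>0$. Take $\lfloor\rho m\rfloor$ of the $t_i$ equal to $t$ and the others equal to $t'$. Letting $N\to\infty$ in (\ref{eq_super}) we get, for all large $n$,
$$
\underline\Lambda\big(\rho t+(1-\rho)t'+\epsilon\big)\ge\frac{\rho\log p_n(t)+(1-\rho)\log p_n(t')}{n}-\frac{C\log n}{n^{1/4}} .
$$
Now let $n\to\infty$. It follows that $\underline\Lambda(t+\epsilon)\ge\overline\Lambda(t)$, and that the right limit $t\mapsto\underline\Lambda(t+)$ is concave. This right limit is therefore continuous on $(\log2,\infty)$, and by monotonicity it equals $\underline\Lambda$. Hence $\underline\Lambda=\overline\Lambda$, so $J$ exists and is convex and continuous.

The asymptotics of $J$ follow from Theorem \ref{thm_moderate} and Lemma \ref{lem_edge}, by letting $N$ tend to infinity sufficiently fast with $t$ or with $1/\epsilon$. Since $J$ is nonincreasing and is positive for large $t$, it is positive everywhere. A positive convex function which tends to zero is strictly decreasing.

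For the last assertion we may pass to a subsequence along which $t_N$ has a limit in $[\log2,\infty]$. If the limit is $\log2$ we use Lemma \ref{lem_edge}, and if it is infinite we use Theorem \ref{thm_moderate}. In the remaining case we use the monotonicity of $p_N$ and the continuity of $J$.
\end{proof}

In particular, for simple roots and every fixed $M>2$,
$$
\PP\Big(\max\big\{|P_N(z)|:|z|=1\big\}\le M\Big)=e^{-NJ(\log M)+o(N)} .
$$

\end{document}
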